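# A Finite-Cover Proof of the Reduction Theorem for Convex Semi-infinite Programs

Claude

*Autonomous unpublished manuscript*

A feasible point of a convex program in $\mathbb R^n$ with compact index sets, constraints upper semicontinuous in the index, and a Slater point is optimal exactly when it is optimal subject to some set of at most $n$ of its active constraints. This theorem of Ben-Tal, Rosinger and Ben-Israel is derived here from the finite Helly theorem by extracting one finite subcover.

## 1. INTRODUCTION

Consider a convex program in $n$ variables whose constraints are indexed by a compact space $T$:

$$
\text{(P)}\qquad \inf f(x)\quad\text{s.t.}\quad g(x,t)\le 0,\quad t\in T .
$$

The reduction problem asks for at most $n$ constraints that already account for the optimality of a given solution. Results of this kind go back to John [5]; see Shapiro [11] for a survey.

One route, taken by Pshenichnyi [8], passes to the single constraint $\sup_t g(x,t)\le0$. It combines a multiplier rule, a formula for the subdifferential of a supremum [13], and Carathéodory's theorem.

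A second route uses intersection theorems. Levin [7] applied Helly's theorem to convex programming and best approximation. Ben-Tal, Rosinger and Ben-Israel [2, Theorem 3.1] obtained the theorem considered here from a theorem of Klee [6] on families of open convex sets that are closed under a limit operation. Borwein [3], in the closest later work, showed that quasi-convex programs satisfying regularity conditions have finite subprograms with the same optimal value.

The obstacle on the second route is that Helly's theorem fails for general infinite families. Its usual infinite version requires compact sets, whereas the sets

$$
K_t=\{x: g(x,t)<0\}
$$

need be neither closed nor bounded.

The proof below removes this obstacle by making the family finite. If every $n+1$ of the $K_t$ meet, compactness of $T^{n+1}$ gives one finite set $X$ that contains a common point for each such choice. The polytopes $\operatorname{conv}(X\cap K_t)$ are then finite in number, and the finite Helly theorem applies to them. Inactive constraints are discarded afterwards, when only finitely many remain. The argument needs no separation theorem, subgradient, multiplier or limit of sets, and it makes no use of the topology of the $x$-space.

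The ingredients are familiar. Passing to a finite subcover and then to a convex hull is a standard step in minimax theory [12, 1]. Shrinking the members of a finite convex family to polytopes is standard in combinatorial geometry (see, e.g., [10, Section 4]). The use of a Slater point to lower $n+1$ to $n$, and the small moves along segments, follow [2]. What is offered here is the combination that proves Theorem 2.2, and the resulting short proof of the reduction theorem. I have not been able to consult the full texts of [3] and [7], and I claim no priority for the statements.

Section 2 proves the intersection theorem (Theorem 2.2) and its form for strict inequalities (Corollary 2.3). Section 3 deduces the reduction theorem (Theorem 3.1).

## 2. HELLY'S THEOREM OVER A COMPACT INDEX SPACE

The starting point is the classical finite theorem. Radon's proof is included so that nothing is left to citation.

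**Theorem 2.1** (Helly [4], Radon [9]). *Let $C_1,\dots,C_N$ be convex subsets of $\mathbb R^n$. If every $n+1$ or fewer of them have a common point, then all of them do.*

*Proof.* Use induction on $N$, the case $N\le n+1$ being the hypothesis. For $N\ge n+2$, choose $x_i\in\bigcap_{j\ne i}C_j$. There are reals $\alpha_i$, not all zero, with $\sum\alpha_i=0$ and $\sum\alpha_ix_i=0$. Put $I=\{i:\alpha_i>0\}$, $a=\sum_{i\in I}\alpha_i>0$, and

$$
z=\sum_{i\in I}\frac{\alpha_i}{a}\,x_i=\sum_{i\notin I}\frac{-\alpha_i}{a}\,x_i .
$$

The first convex combination shows that $z\in C_j$ for $j\notin I$, and the second that $z\in C_j$ for $j\in I$. ■

The next theorem is the whole passage from finite to infinite families.

**Theorem 2.2.** *Let $T$ be a nonempty compact space, and let $K_t$, $t\in T$, be convex subsets of $\mathbb R^n$ such that*

$$
U_x=\{t\in T: x\in K_t\}
$$

*is open for each $x\in\mathbb R^n$. If every $n+1$ or fewer of the $K_t$ have a common point, then all of them do.*

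*Proof.* By hypothesis, the open sets $(U_x)^{n+1}$, $x\in\mathbb R^n$, cover the compact product $T^{n+1}$. Choose a finite set $X\subset\mathbb R^n$ such that those with $x\in X$ already cover it. Thus any $n+1$ or fewer of the $K_t$ have a common point *in $X$*. Put

$$
P_t=\operatorname{conv}(X\cap K_t)\subset K_t .
$$

Any $n+1$ or fewer of the $P_t$ have a common point. Since $X$ has finitely many subsets, there are only finitely many distinct $P_t$. By Theorem 2.1 they all have a common point, and this point lies in every $K_t$. ■

**Corollary 2.3.** *Let $D\subset\mathbb R^n$ be convex, let $T$ be a nonempty compact space, and let $g:D\times T\to\mathbb R$ be convex in $x$ and upper semicontinuous in $t$. If the system*

$$
g(x,t)<0,\qquad t\in T,
$$

*has no solution in $D$, then some subsystem of at most $n+1$ inequalities has no solution in $D$.*

*Proof.* Apply Theorem 2.2 to the convex sets $K_t=\{x\in D:g(x,t)<0\}$. The set $U_x$ is open by upper semicontinuity if $x\in D$, and is empty otherwise. ■

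**Remark 2.4.** In [2] the corresponding corollary rests on Lemma 2.3 of that paper, which asserts that the interior of a limit of sets $K_t$ again belongs to the family. Upper semicontinuity in $t$ does not ensure this. Take $D=\mathbb R$, $T=[0,1]$, and

$$
g(x,0)=|x|-1,\qquad g(x,t)=|x|-2+t\quad(t>0).
$$

The hypotheses of that lemma hold, but the sets $K_{1/j}$ increase to $(-2,2)$, which is not a $K_t$. The argument above therefore also repairs this step, with no added assumption.

## 3. REDUCTION OF A CONVEX PROGRAM TO AT MOST $n$ ACTIVE CONSTRAINTS

Let $D\subset\mathbb R^n$ be convex, let $T_1,\dots,T_m$ be compact spaces, and let $f:D\to\mathbb R$ and $g_k:D\times T_k\to\mathbb R$. The program is

$$
\text{(C)}\qquad \inf f(x)\quad\text{s.t.}\quad g_k(x,t)\le0,\quad t\in T_k,\ k=1,\dots,m,\qquad x\in D,
$$

under the following assumptions.

**(H1)** Each $g_k(x,\cdot)$, $x\in D$, is upper semicontinuous on $T_k$.

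**(H2)** The function $f$ and each $g_k(\cdot,t)$, $t\in T_k$, are convex on $D$.

**(H3)** (Slater condition) Some $\hat x\in D$ satisfies every constraint strictly.

These are among the assumptions of [2, Theorem 3.1]. The others made there are not needed: nonempty interior of $D$, lower semicontinuity in $x$, and openness of the strict sublevel sets.

Label the constraints by the pairs $s=(k,t)$, and write $g(x,s)=g_k(x,t)$. The labels form the disjoint union $T$ of $T_1,\dots,T_m$. This space is compact, and $g(x,\cdot)$ is upper semicontinuous on it. For a finite $\tau\subset T$, consider the subprogram

$$
(\mathrm C_\tau)\qquad \inf f(x)\quad\text{s.t.}\quad g(x,s)\le0,\quad s\in\tau,\qquad x\in D .
$$

**Theorem 3.1.** *Assume (H1)–(H3). Let $x^*$ be feasible for (C), and let*

$$
A=\{s\in T:g(x^*,s)=0\}
$$

*be its set of active constraints. Then $x^*$ is optimal for (C) if and only if it is optimal for $(\mathrm C_{\tau^*})$ for some $\tau^*\subset A$ with at most $n$ elements.*

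*Proof.* *If.* The feasible set of (C) contains $x^*$ and is contained in that of $(\mathrm C_{\tau^*})$.

*Only if.* (i) Adjoin to $T$ an isolated point $0$, and set $g(x,0)=f(x)-f(x^*)$. Since $x^*$ is optimal, no $x\in D$ satisfies $g(x,s)<0$ for all $s\in T\cup\{0\}$. By Corollary 2.3, some subsystem of at most $n+1$ of these inequalities has no solution in $D$. It includes the index $0$, since otherwise $\hat x$ would solve it. Hence there is $\tau\subset T$, with at most $n$ elements, such that

$$
g(x,s)<0,\qquad s\in\tau\cup\{0\}, \tag{1}
$$

has no solution in $D$.

(ii) Put $\tau^*=\tau\cap A$, and suppose that $x^*$ is not optimal for $(\mathrm C_{\tau^*})$. Then some $y\in D$ has $g(y,0)<0$ and $g(y,s)\le0$ for $s\in\tau^*$. For small $\varepsilon>0$, convexity shows that the point $z=(1-\varepsilon)y+\varepsilon\hat x\in D$ satisfies

$$
g(z,s)<0,\qquad s\in\tau^*\cup\{0\}.
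$$

For $0<\delta<1$, the point $w=(1-\delta)x^*+\delta z\in D$ satisfies

$$
g(w,s)\le(1-\delta)\,g(x^*,s)+\delta\,g(z,s).
$$

If $s\in\tau^*\cup\{0\}$, the right side equals $\delta\,g(z,s)<0$. For each of the finitely many $s\in\tau\setminus\tau^*$ we have $g(x^*,s)<0$, so the right side is negative once $\delta$ is small. Thus $w$ solves (1) for small $\delta$, a contradiction. ■

**Remark 3.2.** The statement in [2] selects at most $n$ parameter values $t$ and imposes every active constraint having one of these values. To obtain that form, take the values $t$ occurring in the pairs $(k,t)\in\tau^*$. If the $T_k$ overlap, this may add constraints to $(\mathrm C_{\tau^*})$. The point $x^*$ satisfies them, so it remains optimal.

## REFERENCES

1. H. Ben-El-Mechaiekh, Intersection theorems for closed convex sets and applications, arXiv:1501.05813 (2015).
2. A. Ben-Tal, E. E. Rosinger, and A. Ben-Israel, A Helly-type theorem and semiinfinite programming, "Constructive Approaches to Mathematical Models," Academic Press, New York, 1979, pp. 127–135.
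3. J. M. Borwein, Direct theorems in semi-infinite convex programming, *Math. Programming* **21** (1981), 301–318.
4. E. Helly, Über Mengen konvexer Körper mit gemeinschaftlichen Punkten, *Jahresber. Deutsch. Math.-Verein.* **32** (1923), 175–176.
5. F. John, Extremum problems with inequalities as subsidiary conditions, "Studies and Essays, Courant Anniversary Volume," Interscience, New York, 1948, pp. 187–204.
6. V. Klee, Infinite-dimensional intersection theorems, *Convexity, Proc. Sympos. Pure Math.* **7** (1963), 349–360.
7. V. L. Levin, Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, *Math. USSR-Sb.* **8** (1969), 235–247.
8. B. N. Pshenichnyi, "Necessary Conditions for an Extremum," Dekker, New York, 1971.
9. J. Radon, Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten, *Math. Ann.* **83** (1921), 113–115.
10. W. Rao, Dimensional colorful Helly theorems and topological variants, arXiv:2609.36242 (2026).
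11. A. Shapiro, Semi-infinite programming, duality, discretization and optimality conditions, *Optimization* **58** (2009), 133–161.
12. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
13. M. Valadier, Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes, *C. R. Acad. Sci. Paris Sér. A* **268** (1969), 39–42.
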